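\documentclass[draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Degrees-of-Freedom Region\\ of Bursty Multiple Access Channels with a Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Mohajer and Suh determined the degrees-of-freedom (DoF) region of the $K$-user bursty multi-input multi-output (MIMO) Gaussian multiple access channel with a relay by applying the noisy network coding theorem. We give a short, self-contained proof that needs no coding theorem, no typicality lemma and no block Markov structure. The relay rounds each observation to integers and sends a random function of everything it has rounded so far. A wrong guess about the relay's observations therefore stays wrong, and the error analysis reduces to one expectation, split at the time when the guess first fails. The proof covers arbitrary fixed channel matrices, with traffic states that are i.i.d.\ over time and known to the receiver, and it expresses the region through two expected ranks. The formula of Kim, Mohajer and Suh is the case in which the joint channel matrices have full rank.
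\end{abstract}

\section{Introduction}

A relay does not add degrees of freedom (DoF) to a generic, fully connected network whose users transmit all the time~\cite{cadambe}. The picture changes when traffic is bursty, because the relay can listen during a collision and speak during a lull. Kim, Mohajer and Suh~\cite{kms} measured this effect exactly for the multiple access channel (MAC), by showing that the cut-set bound on its DoF region is achievable. Their achievability proof rests on noisy network coding~\cite{nnc}, a general theorem for discrete memoryless networks. In this paper we prove their result from first principles, with little more work than a MAC without a relay requires.

\subsection{Example and Key Idea}

A noiseless toy channel shows the mechanism. It is only an illustration, and the proof does not depend on it.

\begin{example}
Two users, each active independently with probability $p$, send symbols from a finite field of odd size $q$. The receiver sees $S_1x_1+S_2x_2+x_R$ and the relay sees $S_1x_1-S_2x_2$, where $S_k=1$ if user $k$ is active and $S_k=0$ otherwise. The codewords are random and have length $n$. In each slot the relay sends a random function of its \emph{entire} past. Suppose that the receiver tests a guess in which both messages are wrong, and let $\tau$ be the first slot in which this guess mispredicts the relay's observation.
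\begin{itemize}
\item Before $\tau$: To survive, the guess must reproduce what both the receiver and the relay saw. This has probability $q^{-(S_1+S_2)}$ in each slot.
\item After $\tau$: The guess has the relay's past wrong, so its prediction of $x_R$ is a fresh random symbol. It reproduces what the receiver saw with probability $q^{-1}$ in each slot.
\end{itemize}
Together the two phases give an exponent of about $2p\tau+(n-\tau)\ge n\min(2p,1)$, and $\tau$ has only $n$ possible values.
\end{example}

The two phases are the two cuts of the network. Since the relay never forgets, a wrong guess passes from the first cut to the second at most once. It meets each cut over one uninterrupted stretch of time, so the traffic states average out without any division into blocks. In the Gaussian channel the receiver must also guess how the noise affected the relay's rounding. This costs a constant factor per slot, which does not affect the DoF.

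\subsection{Main Contribution}

The region is due to~\cite{kms}; our contribution is the proof. The route through~\cite{nnc} needs message repetition over many blocks, a quantization codebook, the covering, conditional typicality and joint typicality lemmas, and separate limits in the length and the number of blocks. One must then pass to continuous alphabets with power constraints and evaluate the resulting mutual informations, including a rate penalty. All of these steps disappear here. Achievability follows from one Gaussian integral, one Gaussian sum, the law of large numbers and Markov's inequality, for all $K$ at once. We also include the standard converse, so that no result on networks is assumed.

\subsection{Related Work}

Relaying by quantization goes back to Cover and El Gamal~\cite{cover}. The works closest to ours are those of Avestimehr, Diggavi and Tse~\cite{adt} and Lim, Kim, El Gamal and Chung~\cite{nnc}. Quantizing at the noise level and mapping the result at random is the quantize-map-and-forward principle of~\cite{adt}, and our relay is a symbol-by-symbol instance of it. Summing over the relay's possible quantization sequences without decoding them, and bounding each term by one of two cuts, is the method of~\cite{nnc}. These results are much more general than ours. They cover networks with many relays, and their gaps to the cut-set bound do not depend on the channel gains.

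A random map of the entire past is a random tree code, and sorting its paths by the point of divergence is classical; see Forney~\cite{forney}. The values of our $\tau$ correspond to cuts in the time-expanded networks of~\cite{acly,adt}. Relays that encode their whole memory also appear in packet networks~\cite{lun}. What we add is the combination of a tree code on rounded observations with a Gaussian-weighted decoder, which makes the error bound factor over time.

Other treatments of noisy network coding include the short-message version of Hou and Kramer~\cite{hou} and the one-shot framework of Liu and Li~\cite{liu}. Kolte, \"Ozg\"ur and El Gamal~\cite{kolte} applied it to fading networks whose states are known at the destination. For networks with one source and one sink, amplify-and-forward relaying attains the min-cut DoF~\cite{sreeram,gharan}. The bursty interference channel with a relay is studied in~\cite{kws}.

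\section{Problem Formulation}
\label{sec:model}

We use the model of~\cite{kms}. There are $K$ transmitters, with $M_1,\dots,M_K$ antennas, a relay with $L$ antennas and a receiver with $N$ antennas. At time $t$ the receiver and the relay observe
\begin{align*}
Y_t=\sum_k S_{kt}\bH_kX_{kt}+\bH_RX_{Rt}+Z_t,\qquad
Y_{Rt}=\sum_k S_{kt}\bH_{Rk}X_{kt}+Z_{Rt}.
\end{align*}
The complex channel matrices are fixed. The noise vectors $Z_t\sim\mathcal{CN}(0,\bI_N)$ and $Z_{Rt}\sim\mathcal{CN}(0,\bI_L)$ are independent of each other and over time. The traffic states $\bS_t=(S_{1t},\dots,S_{Kt})\in\{0,1\}^K$ are i.i.d.\ over time, with an arbitrary joint law across users; in~\cite{kms} each marginal is $\mathsf{Bern}(p)$. The messages $W=(W_1,\dots,W_K)$, the states and the noise are independent.

In a code of length $n$, the messages $W_k$ are independent and uniform on sets of size $\lceil 2^{nR_k}\rceil$. The input $X_{kt}$ is a function of $(W_k,S_k^t)$, the input $X_{Rt}$ is a function of $(Y_R^{t-1},\bS^t)$, and the power constraints are $\E\|X_{kt}\|^2\le P$ and $\E\|X_{Rt}\|^2\le P$. The receiver decodes $W$ from $(Y^n,\bS^n)$. The capacity region $\mathcal{C}(P)$ is the closure of the set of rate tuples achievable with vanishing average error probability. The DoF region $\mathcal{D}$ consists of the limits $\lim_{P\to\infty}(R_1,\dots,R_K)/\log P$ of tuples in $\mathcal{C}(P)$. Logarithms are to base $2$.

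We abbreviate the channel matrices at time $t$ by
\begin{align*}
\bF_t:=[\,S_{1t}\bH_1\ \cdots\ S_{Kt}\bH_K\,],\qquad
\bG_t:=[\,S_{1t}\bH_{R1}\ \cdots\ S_{Kt}\bH_{RK}\,].
\end{align*}
For a nonempty set $\cK\subseteq\{1,\dots,K\}$, a superscript $\cK$ keeps only the columns or coordinates of the users in $\cK$. The relay may lie on either side of a cut that separates these users from the receiver. The two cut matrices, and the smaller of their expected ranks, are
\begin{align*}
\bA_t^{\cK}:=\begin{bmatrix}\bF_t^{\cK}\\ \bG_t^{\cK}\end{bmatrix},\qquad
\bB_t^{\cK}:=\begin{bmatrix}\bF_t^{\cK}&\bH_R\end{bmatrix},\qquad
D_{\cK}:=\min\left[\,\E\rank\bA_1^{\cK},\ \E\rank\bB_1^{\cK}\,\right].
\end{align*}

\section{Main Results}

The proof naturally gives the region in terms of ranks, so we state that form first.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, with arbitrary channel matrices, $\mathcal{D}$ is the set of nonnegative tuples $(d_1,\dots,d_K)$ such that
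\begin{align}
\sum_{k\in\cK}d_k\le D_{\cK}\quad\text{for every nonempty }\cK\subseteq\{1,\dots,K\}.
\label{eq:region}
\end{align}
\end{theorem}
\begin{IEEEproof}
The complete proof is in Appendix~\ref{app:proof}; its plan is as follows. The outer bound is the usual cut-set argument. For the inner bound, the receiver scores each message tuple by summing a Gaussian weight over all sequences that the relay might have recorded. The true tuple scores at least $e^{-cn}$ with high probability, where $c$ does not depend on $P$. A tuple that is wrong on $\cK$ has expected score at most about $P^{-nD_{\cK}}$, up to a constant factor per slot. Markov's inequality finishes the proof.
\end{IEEEproof}

Let $\mathsf{P}_{\cK}(\cA)$ be the probability that the active users within $\cK$ are exactly those of $\cA$. The following is Theorem~1 of~\cite{kms}.

\begin{corollary}
\label{cor:kms}
Suppose that for every nonempty set $\cA$ of users, and also for $\cA=\varnothing$, the joint channel matrix from $\cA$ to the receiver and the relay has full rank, and so does the one from $\cA$ and the relay to the receiver. Then $\mathcal{D}$ is the set of nonnegative tuples such that, for every $\cK$,
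\begin{align}
\sum_{k\in\cK}d_k\le\min\left[
\sum_{\cA\subseteq\cK}\mathsf{P}_{\cK}(\cA)\min\Big(\sum_{i\in\cA}M_i,\,N+L\Big),\
\sum_{\cA\subseteq\cK}\mathsf{P}_{\cK}(\cA)\min\Big(\sum_{i\in\cA}M_i+L,\,N\Big)\right].
\label{eq:kms}
\end{align}
\end{corollary}
\begin{IEEEproof}
Let $\cA$ be the set of active users in $\cK$, and put $m=\sum_{i\in\cA}M_i$. Deleting the zero columns of the inactive users turns $\bA_1^{\cK}$ and $\bB_1^{\cK}$ into full-rank matrices of sizes $(N+L)\times m$ and $N\times(m+L)$. Averaging their ranks turns (\ref{eq:region}) into (\ref{eq:kms}).
\end{IEEEproof}

{\bf Remark:}
The hypothesis of Corollary~\ref{cor:kms} holds for almost all channel gains. It is how the full-rank assumption of~\cite{kms} has to be read, since full rank of each separate link is not enough for (\ref{eq:kms}). For instance, take two independent users, one antenna per node, and all gains equal to $1$. The sum DoF is then at most $1-(1-p)^2$, which is below the value $\min(2p,1)$ given by (\ref{eq:kms}) whenever $0<p<1$. Theorem~\ref{thm:main} covers such degenerate channels too.

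\section{Practical Implications}

The codes in the proof obey a peak power constraint, and only the receiver uses the traffic states. Moreover, the independence of the states over time enters only through the strong law of large numbers, in Step~3 of the inner bound. With the ergodic theorem in its place, Theorem~\ref{thm:main} holds for every stationary ergodic state process that is independent of the messages and the noise. Thus long bursts and isolated packets give the same DoF region if their single-slot laws agree. The scheme itself is an existence argument, and we make no claim about its computational cost.

\section{Conclusion}

We derived the DoF region of the bursty MIMO Gaussian MAC with a relay by a single random-coding estimate. Letting the relay encode its whole rounded past removes the need for blocks, and weighting guesses by a Gaussian removes the need for typicality lemmas.

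\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Throughout, $P\ge2$. A \emph{constant} may depend on the channel matrices and the law of the states, but not on $P$ or $n$. The theorem follows from the next two lemmas on dividing by $\log P$ and letting $P\to\infty$.

\begin{lemma}
\label{lem:outer}
There is a constant $\gamma_0$ such that every tuple in $\mathcal{C}(P)$ satisfies $\sum_{k\in\cK}R_k\le D_{\cK}\log P+\gamma_0$ for all nonempty $\cK$.
\end{lemma}

\begin{lemma}
\label{lem:inner}
There is a constant $\gamma$ such that the rates $R_k=\max(d_k\log P-\gamma,\,0)$ are achievable whenever the nonnegative tuple $(d_1,\dots,d_K)$ satisfies (\ref{eq:region}).
\end{lemma}

Both proofs use the identity
\begin{align}
\det(\bI+\rho\bT\bT^\dagger)=\prod_{i=1}^{\rank\bT}(1+\rho\sigma_i^2),
\label{eq:det}
\end{align}
where the $\sigma_i$ are the nonzero singular values of $\bT$. We apply it only to the cut matrices $\bA_t^{\cK}$ and $\bB_t^{\cK}$, which take finitely many values.

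\subsection{Outer Bound: Proof of Lemma~\ref{lem:outer}}

This is the standard cut-set argument~\cite{nit}. Fix $\cK$ and a sequence of codes with vanishing error probability. Let $\Omega$ consist of $\bS^n$ and the messages of the users outside $\cK$, so that $\Omega$ determines the inputs of those users. Define the tuple $(O_t,\bT_t,U_t,\tilde Z_t)$ in either of two ways:
\begin{align*}
\big((Y_t,Y_{Rt}),\ \bA_t^{\cK},\ X_t^{\cK},\ (Z_t,Z_{Rt})\big)
\quad\text{or}\quad
\big(Y_t,\ \bB_t^{\cK},\ (X_t^{\cK},X_{Rt}),\ Z_t\big).
\end{align*}
In both cases $O_t$ equals $\bT_tU_t+\tilde Z_t$ plus a function of $(\Omega,O^{t-1})$; in the first case that function includes the relay's signal. Also, $\tilde Z_t$ is independent of $(W,\bS^n,O^{t-1},U_t)$. Fano's inequality and the chain rule therefore give
\begin{align*}
n\sum_{k\in\cK}R_k-o(n)\le I(W^{\cK};O^n\mid\Omega)
\le\sum_{t=1}^n\left[h(\bT_tU_t+\tilde Z_t\mid\bS_t)-h(\tilde Z_t)\right].
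\end{align*}
We have $\E\|U_t\|^2\le(K+1)P$. Hence $\E[U_tU_t^\dagger\mid\bS_t]\preceq\kappa P\bI$, where $\kappa$ is $K+1$ divided by the smallest positive probability of a state. Since Gaussian vectors maximize entropy for given second moments, each bracket is at most $\E\log\det(\bI+\kappa P\bT_t\bT_t^\dagger)$. By (\ref{eq:det}), this is at most $(\E\rank\bT_1)\log P$ plus a constant. Divide by $n$, let $n\to\infty$, and take the better of the two choices. \hfill$\blacksquare$

\subsection{Two Gaussian Estimates}

Let $\Lambda:=(\mathbb{Z}+\mathrm{i}\mathbb{Z})^L$ and $\rho:=P/\max(L,M_1,\dots,M_K)$. Call a random vector \emph{uniform} if its coordinates are independent and uniformly distributed on the disc $\{u\in\mathbb{C}:|u|^2\le\rho\}$.

\begin{lemma}
\label{lem:gauss}
There is a constant $C\ge1$ such that, for every cut matrix $\bT$, uniform vector $U$ and fixed vector $y$ of the appropriate dimensions,
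\begin{align}
\E\,e^{-\|y-\bT U\|^2}&\le C\,P^{-\rank\bT},\label{eq:integral}\\
\sum_{v\in\Lambda}e^{-\|v-y\|^2}&\le C.\label{eq:sum}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\bT$ have size $q\times m$. The uniform density on the disc is at most $e$ times the $\mathcal{CN}(0,\rho)$ density, so we may replace $U$ by $U'\sim\mathcal{CN}(0,\rho\bI_m)$ at the cost of a factor $e^m$. Now $\pi^{-q}\,\E\,e^{-\|y-\bT U'\|^2}$ is the density at $y$ of $\bT U'+Z$, where $Z\sim\mathcal{CN}(0,\bI_q)$ is independent of $U'$. This Gaussian density is at most $\pi^{-q}/\det(\bI+\rho\bT\bT^\dagger)$, and (\ref{eq:det}) gives (\ref{eq:integral}).

The sum in (\ref{eq:sum}) is a product of $2L$ sums of the form $\sum_{j\in\mathbb{Z}}e^{-(j-x)^2}$. Each is at most its largest term plus the corresponding integral, hence at most $1+\sqrt\pi$.
\end{IEEEproof}

\subsection{Inner Bound: Proof of Lemma~\ref{lem:inner}}

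Put $c:=N+3L+1$ and $\gamma:=\log(4C^2e^c)$, and take the rates stated in the lemma.

\emph{Encoding.}
Draw a table of independent uniform vectors. For each time $t\le n$ it has an entry $x_{kt}(w_k)\in\mathbb{C}^{M_k}$ for each message $w_k$ of each user $k$, and an entry $x_{Rt}(v^{t-1})\in\mathbb{C}^L$ for each history $v^{t-1}\in\Lambda^{t-1}$. User $k$ sends $x_{kt}(W_k)$. The relay rounds $Y_{Rt}$ to a nearest point $V_t\in\Lambda$, and at time $t$ it sends $x_{Rt}(V^{t-1})$. Every entry has squared norm at most $P$, so every realization of the table meets the power constraints.

\emph{Decoding.}
For a message tuple $w$, let $x_t(w)$ stack the vectors $x_{kt}(w_k)$. For $v=(v_1,\dots,v_n)\in\Lambda^n$, define
\begin{align*}
\psi_t(w,v)&:=\exp\Big(-\big\|Y_t-\bF_tx_t(w)-\bH_Rx_{Rt}(v^{t-1})\big\|^2-\big\|v_t-\bG_tx_t(w)\big\|^2\Big),\\
\Psi(w)&:=\sum_{v\in\Lambda^n}\ \prod_{t=1}^n\psi_t(w,v).
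\end{align*}
The receiver outputs a tuple $w$ with the largest score $\Psi(w)$. An error can occur only if
\begin{align}
\Psi(W)<e^{-cn}\qquad\text{or}\qquad\sum_{w\ne W}\Psi(w)\ge e^{-cn}.
\label{eq:events}
\end{align}
We show that both events have vanishing probability, on average over the table.

\emph{Step 1: The score of the true tuple.}
Keep only the term $v=V^n$ in $\Psi(W)$. The rounding error satisfies $\|V_t-Y_{Rt}\|^2\le L/2$, so
\begin{align*}
-\ln\Psi(W)\le\sum_{t=1}^n\left(\|Z_t\|^2+2\|Z_{Rt}\|^2+L\right).
\end{align*}
The summands are i.i.d.\ with mean $N+3L<c$. Hence the first event in (\ref{eq:events}) has vanishing probability.

\emph{Step 2: The score of a wrong tuple.}
Let $\cG$ consist of the messages, the states, the noise and the table entries that were actually sent. It determines $V^n$ and $Y^n$. The choice of entries to send depends only on $W$ and $V^n$, and $V^n$ depends only on the states, the noise and the users' sent entries. Therefore, given $\cG$, the unsent entries are still independent and uniform. We call them \emph{fresh}.

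Fix $w\ne W$ and let $\cK:=\{k:w_k\ne W_k\}$. The entries in $x_t^{\cK}(w)$ are fresh, and the rest of $x_t(w)$ is known given $\cG$. Write $a_t:=\rank\bA_t^{\cK}$ and $b_t:=\rank\bB_t^{\cK}$.

Partition $\Lambda^n$ into the product sets $\cV_1,\dots,\cV_n$, where $\cV_\tau$ contains the sequences that first differ from $V^n$ at time $\tau$, and $V^n$ itself is placed in $\cV_n$. For $v\in\cV_\tau$, the entry $x_{Rt}(v^{t-1})$ is the sent one if $t\le\tau$ and is fresh if $t>\tau$.

For a fixed $v$, the factors $\psi_1,\dots,\psi_n$ use different entries, so they are independent given $\cG$. All fresh relay entries have the same law, so on $\cV_\tau$ the mean $\E[\psi_t\mid\cG]$ depends on $v$ only through $v_t$. Consequently $\sum_{v\in\cV_\tau}\E[\prod_t\psi_t\mid\cG]$ is a product of $n$ factors, the $t$-th being the sum of $\E[\psi_t\mid\cG]$ over the values of $v_t$ allowed in $\cV_\tau$. We bound these factors in turn.
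\begin{itemize}
\item $t<\tau$: Only $v_t=V_t$ is allowed, and the relay's entry is known. Thus $\psi_t=e^{-\|y-\bA_t^{\cK}U\|^2}$, with $y$ known and $U=x_t^{\cK}(w)$ uniform. By (\ref{eq:integral}), the factor is at most $CP^{-a_t}$.
\item $t=\tau$: Drop the first norm in $\psi_t$ and sum over $v_t$. By (\ref{eq:sum}), the factor is at most $C$.
\item $t>\tau$: Sum over $v_t$ inside the expectation. By (\ref{eq:sum}), the result is at most $Ce^{-\|y-\bB_t^{\cK}U\|^2}$, where $y$ is known and $U$ consists of $x_t^{\cK}(w)$ and a fresh relay entry. By (\ref{eq:integral}), the factor is at most $C^2P^{-b_t}$.
\end{itemize}
Multiplying the factors and summing over $\tau$, we obtain
\begin{align}
\E[\Psi(w)\mid\cG]\le C^{2n}\sum_{\tau=1}^nP^{-J_\tau^{\cK}},
\qquad\text{where }J_\tau^{\cK}:=\sum_{t<\tau}a_t+\sum_{\tau<t\le n}b_t.
\label{eq:key}
\end{align}

\emph{Step 3: Averaging the states.}
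By the strong law of large numbers, almost surely $\sum_{t\le m}a_t=m\,\E a_1+o(m)$ and $\sum_{t\le m}b_t=m\,\E b_1+o(m)$. These error terms are $o(n)$ uniformly in $m\le n$. So, uniformly in $\tau\le n$,
\begin{align*}
J_\tau^{\cK}=(\tau-1)\,\E a_1+(n-\tau)\,\E b_1+o(n)\ge nD_{\cK}-o(n).
\end{align*}
Let $\mathcal{E}$ be the event that $J_\tau^{\cK}\ge n(D_{\cK}-1/\log P)$ for all $\tau$ and all $\cK$. It depends only on the states, and its probability tends to $1$. On $\mathcal{E}$, the bound (\ref{eq:key}) is at most $n(2C^2)^nP^{-nD_{\cK}}$.

\emph{Step 4: Counting the wrong tuples.}
Exactly $\prod_{k\in\cK}(\lceil2^{nR_k}\rceil-1)$ tuples differ from $W$ precisely on $\cK$. This number is zero if $R_k=0$ for some $k\in\cK$. Otherwise $R_k=d_k\log P-\gamma$ for all $k\in\cK$, and by (\ref{eq:region}) the number is at most $2^{-n\gamma}P^{nD_{\cK}}$. Summing over $\cK$ gives, on $\mathcal{E}$,
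\begin{align*}
\E\Big[\sum_{w\ne W}\Psi(w)\ \Big|\ \cG\Big]\le2^Kn\,(2C^22^{-\gamma})^n=2^Kn\,2^{-n}e^{-cn}.
\end{align*}
By Markov's inequality, the second event in (\ref{eq:events}) has probability at most $\Pr(\mathcal{E}^c)+2^Kn\,2^{-n}$, which tends to $0$.

The error probability thus vanishes on average over the table. For each $n$, some realization of the table does at least as well as the average, and these realizations are the required codes. \hfill$\blacksquare$

\end{document}
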